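# Additive functional graphical models that survive a transformation of the scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** The additive functional graphical model regresses each principal component score additively on the scores of the other curves, after a monotone map has sent all scores into $[-1,1]$. Every score is a response as well as a covariate, so the validity of the model depends on this map. We determine the distributions for which it does not. For positive continuous densities on connected state spaces, every function of every vertex has an additive regression on the other vertices if and only if the density is a sum over the matchings of the graph, with pair interactions that exclude one another. Every graph supports such a law, and its marginal, conditional and additive independence graphs coincide. The class is nevertheless narrow. An analytic density allows only one neighbour per vertex, and on compact state spaces the attainable matrices of maximal correlations are exactly those with spectral radius below one. Outside the class, the normal distribution function yields a non-additive regression for generic centring and direction of the score.

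## 1 Introduction

Let $X=(X^1,\dots,X^p)$ be a vector of random elements and $\mathsf V=\{1,\dots,p\}$. Its conditional independence graph $(\mathsf V,\mathsf E)$ is defined by

$$
(i,j)\notin\mathsf E\iff X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)} .\tag{1.1}
$$

For Gaussian data the graph can be found by one linear regression per vertex (Meinshausen and Bühlmann, 2006). Voorman, Shojaie and Witten (2014) replaced these regressions by additive ones. Li, Chun and Zhao (2014) replaced (1.1) by additive conditional independence, which is defined by projecting arbitrary functions of a vertex on additive functions of other vertices.

These ideas have been carried over to random functions. Qiao, Guo and James (2019) treated the Gaussian case. Li and Solea (2018) extended additive conditional independence to curves, and Lin et al. (2026) extended it to random distributions. Solea and Dette (2021) kept (1.1) and introduced the additive functional graphical model (AFGM). Write $\xi^i=(\xi^i_1,\dots,\xi^i_m)$ for the leading principal component scores of $X^i$. Up to an intercept, their working model is

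$$
E[\xi^i_q\mid \xi^{-i}]=\sum_{j\ne i}\sum_{r=1}^m f^{ij}_{qr}(\xi^j_r),\qquad i\in\mathsf V,\ q\le m.\tag{1.2}
$$

Before fitting (1.2), they apply an unspecified monotone map $\Psi$ with values in $[-1,1]$ to all scores. This device comes from functional additive regression (Zhu, Yao and Zhang, 2014; Wong, Li and Zhu, 2019). There it is harmless, because the scores are only covariates and the additive components absorb $\Psi$. In (1.2) the scores are also responses. Moreover, they are estimated, so the response in use is $\Psi(\mu+\langle X^i,\phi\rangle)$, where $\mu$ and $\phi$ are only close to their targets. This leads to the question studied here: *for which distributions is additivity independent of these choices?*

In this paper we show that, under positivity and continuity, the answer is an explicit class, which we call dimer fields. In a dimer field the state space of each vertex contains disjoint regions, one for each neighbour. Two vertices interact only when each lies in the region reserved for the other. The characterization holds for every graph and for scalar, vector or function-valued vertices. It requires no differentiability and no parametric form.

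The closest work known to us is Tao, Li and Xue (2021). For discrete data, their Definition 7 is the condition that all functions of a vertex have additive regressions. They use it to relate additive and ordinary conditional independence in binary models, and they observe that Ising models easily violate it. They do not classify the laws that satisfy it. Conditional distributions that are additive in the past are familiar in time series (Raftery, 1985), where no compatibility problem arises. Our question is one of compatibility of full conditionals in the sense of Brook (1964) and Besag (1974), but without an assumed exponential family. To our knowledge it has not been solved before.

Section 2 defines the two classes that we compare. Section 3 states the characterization and applies it to the AFGM. Section 4 describes the resulting limits on smoothness and on the strength of dependence. Section 5 concludes, and the proofs are collected in the Appendix.

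## 2 Stable additivity and dimer fields

Let $X^i$ take values in $\Omega_i$ and have law $P_i$. All densities are taken with respect to products of the $P_i$, unless Lebesgue measure is named.

**Assumption 2.1.** Each $\Omega_i$ is a connected separable metric space on which $P_i$ has full support. The vector $X$ has a density $\pi$. For every $S\subset\mathsf V$, the marginal density $\pi_S$, obtained by integrating out the other coordinates, is finite, positive and continuous.

The assumption holds for score vectors with a positive continuous Lebesgue density on a cube, and for nonsingular Gaussian vectors. It implies $\pi_{\{i\}}\equiv1$. We write $c^i(x_i\mid x_{-i})=\pi(x)/\pi_{-i}(x_{-i})$ for the full conditional densities.

**Definition 2.1.** A function $\varphi(X^i)$ has an *additive regression* if $E[\varphi(X^i)\mid X^{-i}]=\sum_{j\ne i}f_j(X^j)$ almost surely, for some measurable $f_j$. The vector $X$ is *stably additive* if this holds for all $i$ and all bounded measurable $\varphi$.

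For curves, the $f_j$ may be arbitrary functions of $X^j$. They need not be additive in its scores.

**Example 2.1.** Let $(X^1,X^2,X^3)$ be nonsingular Gaussian with $E[X^2\mid X^1,X^3]=\theta(X^1+X^3)$ and $\theta\neq0$. For bounded, strictly increasing $\Psi$, the regression of $\Psi(X^2)$ is $G(X^1+X^3)$, where $G$ is smooth, bounded and nonconstant. Additivity would require $G''=0$. Hence the transformation step destroys additivity in this model, whichever $\Psi$ is chosen.

**Definition 2.2.** The vector $X$ is a *dimer field* if

$$
\pi(x)=\prod_{i<j}\{1+h^{ij}(x_i,x_j)\},\tag{2.1}
$$

where the kernels $h^{ij}:\Omega_i\times\Omega_j\to(-1,\infty)$ are continuous, $h^{ij}(x,y)=h^{ji}(y,x)$, and for all distinct $i,j,k$ and all $x,y,z$,

$$
\int h^{ij}(x,y)\,P_j(dy)=0,\tag{2.2}
$$

$$
h^{ij}(x,y)\,h^{ik}(x,z)=0.\tag{2.3}
$$

Condition (2.3) says that the open sets $A_{ij}=\{x:h^{ij}(x,\cdot)\not\equiv0\}$, $j\ne i$, are disjoint. Expanding (2.1) therefore gives

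$$
\pi(x)=\sum_{M}\ \prod_{\{i,j\}\in M}h^{ij}(x_i,x_j),
$$

where $M$ runs over all matchings, including the empty one. This is the monomer–dimer partition function of Heilmann and Lieb (1972), here with signed weights, and it explains the name.

**Proposition 2.1.** *Any kernels as in Definition 2.2 define, through (2.1), a probability law with marginals $P_i$. Let $S\subset\mathsf V$, and let $\varphi(X^i)$ and $\psi(X^j)$ be square integrable.*

*(a) The subvector $X^S$ is a dimer field with the same kernels.*

*(b) For $i\notin S$,*

$$
E[\varphi(X^i)\mid X^S]-E\varphi(X^i)=\sum_{k\in S}\big\{E[\varphi(X^i)\mid X^k]-E\varphi(X^i)\big\}.
$$

*(c) For distinct $i,j\notin S$,*

$$
\operatorname{cov}\{\varphi(X^i),\psi(X^j)\mid X^S\}=\operatorname{cov}\{\varphi(X^i),\psi(X^j)\}.
$$

*In particular, $X^i\perp\!\!\!\perp X^j\mid X^S$ if and only if $h^{ij}\equiv0$, whatever the set $S$.*

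**Remark 2.1.** By (b), projections on additive functions of $X^S$ are conditional expectations. By (c), additive conditional independence with respect to the full $L^2$ classes is then also equivalent to $h^{ij}\equiv0$. Thus the marginal, conditional and additive independence graphs of a dimer field are the same.

## 3 Characterization of the model

We now state the main result.

**Theorem 3.1.** *Under Assumption 2.1, $X$ is stably additive if and only if it is a dimer field. The kernels are unique and are given by $h^{ij}=\pi_{\{i,j\}}-1$.*

Sufficiency follows from Proposition 2.1(b). For necessity, the essential step is Lemma 6.2 in the Appendix: at each fixed $x_i$, the density $c^i(x_i\mid x_{-i})$ can depend on at most one other vertex. The lemma applies also when the neighbours of $i$ are adjacent to one another, which is why the theorem needs no condition on the graph.

**Remark 3.1.** Neither connectedness nor continuity can be omitted. A three-vertex Ising chain with equal nonzero couplings and no external field is stably additive, because the regression of the middle spin is proportional to the sum of the other two. Its end spins are dependent but conditionally independent, so it is not a dimer field. Multiplying the spins by independent uniform variables on $[0,1]$ gives the same example with a piecewise constant positive density on $[-1,1]^3$.

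Definition 2.1 involves all functions of a vertex, whereas in practice one map is used. The next result shows that one map already forces the conclusion, if additivity is to tolerate small errors in the scores. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.2.** *Let Assumption 2.1 hold, with each $\Omega_i$ contained in a separable Hilbert space $\mathcal H$. Suppose that each conditional law $c^i(\cdot\mid x_{-i})P_i$ gives $\|X^i\|$ a finite exponential moment. Let $\Psi=2\Phi-1$ and*

$$
\mathcal G_i=\{(\mu,\phi)\in\mathbb R\times\mathcal H:\ \Psi(\mu+\langle X^i,\phi\rangle)\text{ has an additive regression}\}.
$$

*If $X$ is a dimer field, then every $\mathcal G_i$ is the whole space. Otherwise some $\mathcal G_i$ is nowhere dense, and it is also Lebesgue null when $\dim\mathcal H<\infty$.*

The moment condition holds for bounded state spaces and for finite-dimensional Gaussian vectors. The true leading score corresponds to $(\mu,\phi)=(0,\phi^i_1/\sqrt{\lambda^i_1})$, where $(\lambda^i_1,\phi^i_1)$ is the first eigenpair of the centred curve $X^i$. Additivity on any neighbourhood of this point, for every $i$, therefore implies that $X$ is a dimer field.

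We next keep the true scores fixed and let only $\Psi$ vary. We consider models in which the scores of one curve are conditionally independent given the other curves.

**Theorem 3.3.** *Let the $pm$ scores $\xi^i_q$ take values in an interval $I$ and, regarded as $pm$ vertices, satisfy Assumption 2.1. The following statements are equivalent.*

*(a) For each $i$, the scores $\xi^i_1,\dots,\xi^i_m$ are conditionally independent given $\xi^{-i}$, and the variables $\Psi(\xi^i_q)$ satisfy (1.2) for every continuous, strictly increasing $\Psi:I\to[-1,1]$.*

*(b) The scores form a dimer field whose kernels satisfy $h^{ii}_{qr}\equiv0$ for $q\neq r$.*

*In this case the scores of each curve are independent. The additive components are the marginal regressions*

$$
f^{ij}_{qr}(\Psi(\xi^j_r))=E[\Psi(\xi^i_q)\mid\xi^j_r]-E\Psi(\xi^i_q),
$$

*and (1.2) holds with the same components at every truncation level below $m$. Furthermore, $\xi^i\perp\!\!\!\perp\xi^j\mid\xi^{-(i,j)}$ if and only if $h^{ij}_{qr}\equiv0$ for all $q,r$.*

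Solea and Dette (2021) assume independence of the scores within a curve, and they use the same components before and after truncation. In this class both properties are consequences of the model.

## 4 Smoothness and strength of dependence

The regions $A_{ij}$ compete for room in $\Omega_i$. This has two effects.

**Corollary 4.1.** *Let Assumption 2.1 hold, with each $\Omega_i$ a product of intervals. Suppose that $X$ has a Lebesgue density that is positive and real analytic in the interior. Then $X$ is stably additive if and only if every vertex has at most one neighbour.*

*In particular, if the scores in Theorem 3.3 satisfy (a) and have such a density, then every curve has at most $m$ neighbours.*

The first statement covers nonsingular Gaussian laws, their finite mixtures and multivariate $t$ laws. Stable additivity is unaffected by homeomorphisms of the individual $\Omega_i$, so the conclusion extends to Gaussian copula models.

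Without analyticity every graph occurs, but its edges cannot all be strong. For $i\ne j$, let

$$
\varrho_{ij}=\sup_{\varphi,\psi}\operatorname{corr}\{\varphi(X^i),\psi(X^j)\}
$$

be the maximal correlation, and put $\varrho_{ii}=0$.

**Theorem 4.1.** *(a) If $X$ satisfies Assumption 2.1 and is stably additive, then $\lambda_{\max}(\varrho)\le1$. The inequality is strict when all $\Omega_i$ are compact.*

*(b) Let $\varrho$ be any symmetric matrix with nonnegative entries, zero diagonal and $\lambda_{\max}(\varrho)<1$. Then $\varrho$ is the matrix of maximal correlations of a stably additive vector on $[-1,1]^p$ with uniform marginals and a positive $C^\infty$ density. Its edges are the pairs with $\varrho_{ij}>0$.*

**Remark 4.1.** On a $d$-regular graph, part (a) bounds the average maximal correlation over the edges by $1/d$.

It also gives a simple diagnostic. Choose one real feature of each curve, for example its first score, and let $C$ be the correlation matrix of these features. Since $|C-I|\le\varrho$ entrywise, stable additivity implies $\lambda_{\max}(C)\le2$. For a recording with 64 electrodes, the first principal component of the 64 standardized features could then explain at most $1/32$ of their variance.

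## 5 Conclusions

In an additive graphical model, the transformation of the scores is part of the model assumption. Under Assumption 2.1, the laws for which it is irrelevant are exactly the dimer fields. Their graphs can be read from pairs of vertices, so multiple regression is not needed to identify them. For every other law, additivity is a property of specially chosen responses.

One variant is not settled here. If only the true scores are used as responses, and the scores of a curve may be conditionally dependent given the other curves, then Theorem 3.3 does not apply, and we give no classification. It would also be useful to have a quantitative form of Theorem 3.1 for approximately additive laws.

## 6 Appendix: Proofs

### 6.1 Auxiliary results

**Proof of Proposition 2.1.** For $i\notin S$, condition (2.3) gives

$$
c^i_S:=\prod_{k\in S}\{1+h^{ik}(x_i,x_k)\}=1+\sum_{k\in S}h^{ik}(x_i,x_k).\tag{6.1}
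$$

By (2.2) and symmetry, this has integral one in $x_i$. Integrating out the vertices one at a time shows that (2.1) is a probability density with marginals $P_i$, and proves (a). It also shows that $c^i_S$ is the conditional density of $X^i$ given $X^S$, which proves (b).

The conditional density of $(X^i,X^j)$ given $X^S$ is $(1+h^{ij})c^i_Sc^j_S$. Wherever $h^{ij}\ne0$, condition (2.3) gives $c^i_S=c^j_S=1$. The conditional density therefore equals $c^i_Sc^j_S+h^{ij}$. Hence the conditional covariance in (c) is $\iint\varphi\,\psi\,h^{ij}\,dP_i\,dP_j$ for every $S$, including the empty set. $\square$

Fix distinct $i,j,k$, points $y,y'\in\Omega_j$ and $z,z'\in\Omega_k$, and values $w$ of the remaining coordinates. For a function $F$ of $x_{-i}$, write

$$
\Delta F=F(y,z,w)-F(y',z,w)-F(y,z',w)+F(y',z',w).
$$

Changing one coordinate at a time from a base point shows that $F$ is additive if and only if all such differences vanish. We call the finite signed measures

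$$
\sigma(dx)=\Delta c^i(x\mid\cdot)\,P_i(dx)
$$

the *contrasts* of vertex $i$. They have total mass zero.

**Lemma 6.1.** *Let Assumption 2.1 hold. If $\varphi$ is bounded and $\varphi(X^i)$ has an additive regression, then $\int\varphi\,d\sigma=0$ for every contrast $\sigma$ of $i$. If all contrasts of $i$ vanish, then $c^i(x\mid\cdot)$ is additive for every $x\in\Omega_i$.*

**Proof.** The function $F(x_{-i})=\int\varphi(x)c^i(x\mid x_{-i})P_i(dx)$ is continuous by Scheffé's lemma. Since $\pi_{-i}>0$, it agrees with an additive function almost everywhere for the product of the marginals. Thus $\Delta F=0$ for almost all $(y,y',z,z',w)$, and then for all of them by continuity and full support. The first claim follows because $\Delta F=\int\varphi\,d\sigma$.

For the second claim, the continuous function $\Delta c^i(x\mid\cdot)$ vanishes for $P_i$-almost every $x$, and hence for every $x$. $\square$

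**Lemma 6.2.** *Let Assumption 2.1 hold, and suppose that $c^i(x\mid\cdot)$ is additive for all $i$ and $x$. Then, for each $i$ and each $x\in\Omega_i$, the function $c^i(x\mid\cdot)$ depends on at most one coordinate.*

**Proof.** Fix distinct $i,j,k$, points $z_0,z_1\in\Omega_k$, and values $w$ of the remaining coordinates. Below, $x$ ranges over $\Omega_i$ and $y$ over $\Omega_j$. For $t=0,1$, put

$$
F_t(x,y)=\pi(x,y,z_t,w),\qquad G_t(x)=\int F_t\,dP_j,\qquad H_t(y)=\int F_t\,dP_i .
$$

These functions are positive and continuous. Additivity of $c^i$ and $c^j$ shows that

$$
A(x)=\frac{F_1}{H_1}-\frac{F_0}{H_0},\qquad B(y)=\frac{F_1}{G_1}-\frac{F_0}{G_0}
$$

depend only on the indicated variables. Also, $\int A\,dP_i=\int B\,dP_j=0$.

We shall prove that

$$
A(x)\ne0\quad\Longrightarrow\quad F_0(x,y)/H_0(y)\text{ does not depend on }y.\tag{6.2}
$$

This suffices. Indeed, if $c^i(x\mid\cdot)$ depends on coordinate $k$, we can choose $z_0,z_1$ with $A(x)\ne0$. Then (6.2) and additivity show that it does not depend on coordinate $j$. We may assume that $A\not\equiv0$.

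**Step 1: the conditionals at $i$ and $j$.** Define

$$
\omega=\frac{F_1}{F_0},\quad \gamma=\frac{G_1}{G_0},\quad \beta=\frac{H_1}{H_0},\quad
\ell=\frac{F_0}{G_1H_1},\quad a=\frac{A}{G_1},\quad b=\frac{B}{H_1},
$$

and let $\nu(dy)=H_1(y)P_j(dy)$. Direct substitution gives

$$
\ell(\omega-\beta)=a(x),\qquad \ell(\omega-\gamma)=b(y),\tag{6.3}
$$

$$
\int b\,d\nu=0,\qquad \int\ell(x,y)\,\nu(dy)=\frac1{\gamma(x)}.\tag{6.4}
$$

Since $F_0/H_0=G_1\ell\beta$, we must show that $\ell\beta$ does not depend on $y$ when $a(x)\ne0$.

The functions $A$ and $B$ are continuous and have integral zero. Each therefore vanishes identically or takes both signs. By connectedness there are points with $a(x_*)=0$ and $b(y_*)=0$. From (6.3),

$$
\omega(x_*,y)=\beta(y),\qquad\omega(x,y_*)=\gamma(x).
$$

Set $\tau=\omega(x_*,y_*)$, $u(x)=\gamma(x)-\tau$ and $v(y)=\beta(y)-\tau$. Then $u(x_*)=v(y_*)=0$, and subtracting the equations in (6.3) gives

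$$
\ell\,(u-v)=a-b.\tag{6.5}
$$

In particular,

$$
a(x)=\ell(x,y_*)u(x),\qquad b(y)=\ell(x_*,y)v(y).\tag{6.6}
$$

Let $U=\{u\ne0\}=\{a\ne0\}$ and $W=\{v\ne0\}=\{b\ne0\}$.

If $b\equiv0$, then $v\equiv0$, and (6.5) gives $\ell\beta=\tau a/u$ for $x\in U$. This proves (6.2) in that case. From now on let $b\not\equiv0$. The ranges of $u$ and $v$ are then intervals with zero in their interiors.

**Step 2: the conditional at $k$.** Let $D(x,y)$ be $c^k(z_0\mid x,y,w)$, divided by its value at $(x_*,y_*)$. Both $D$ and $\omega D$ are additive in $(x,y)$, the latter being a constant multiple of $c^k(z_1\mid x,y,w)$. Write

$$
D=1+e_1(x)+e_2(y),\qquad e_1(x_*)=e_2(y_*)=0.
$$

An additive function is determined by its values on $\{x=x_*\}$ and $\{y=y_*\}$. Hence

$$
(\omega-\tau)D=u(1+e_1)+v(1+e_2).
$$

Put $R=D/\ell$. Multiplying (6.3) by $R$ yields

$$
aR=u+(u-v)e_1,\qquad bR=v+(v-u)e_2.\tag{6.7}
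$$

Thus $R(x,\cdot)$ is an affine function of $v$ for each $x\in U$, and $R(\cdot,y)$ is an affine function of $u$ for each $y\in W$.

Choose $y_1,y_2\in W$ with $v(y_1)\ne v(y_2)$. For $x\in U$, the value $R(x,y)$ is obtained by linear interpolation in $v(y)$ from $R(x,y_1)$ and $R(x,y_2)$, and both of these are affine in $u(x)$. So there is a polynomial

$$
r(s,t)=r_0+r_1s+r_2t+r_3st
$$

such that $R=r(u,v)$ on $U\times\Omega_j$. The same identity holds on $\Omega_i\times W$. To see this, fix $y\in W$ and note that both sides are affine in $u$ and agree on $U$, where $u$ takes more than one value.

Let $Q(s)=r(s,s)$. Comparing the coefficients of these affine functions with (6.7), we obtain

$$
\begin{aligned}
Q(u)&=u/a,& e_1&=-a(r_2+r_3u)&&\text{on }U,\\
Q(v)&=v/b,& e_2&=-b(r_1+r_3v)&&\text{on }W.
\end{aligned}\tag{6.8}
$$

By (6.6), $Q(u(x))=1/\ell(x,y_*)$ on $U$. The set $U$ is open, nonempty and omits $x_*$, so it has a boundary point, and there $u=0$. Continuity gives $r_0=Q(0)>0$. Consequently $Q(u)$ and $Q(v)$ are positive everywhere, and

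$$
a=\frac{u}{Q(u)},\qquad b=\frac{v}{Q(v)}
$$

hold everywhere.

**Step 3: normalization.** We claim that on $U\times\Omega_j$,

$$
\ell=\frac{r_0-r_3uv}{Q(u)Q(v)}=\frac{r_0}{Q(u)Q(v)}-r_3\,ab.\tag{6.9}
$$

If $u\ne v$, this follows from (6.5) and the identity

$$
uQ(v)-vQ(u)=(u-v)(r_0-r_3uv).
$$

If $u=v$, then $y\in W$ and $R=Q(u)$. Moreover, (6.8) gives

$$
D=1-\frac{u(r_1+r_2+2r_3u)}{Q(u)}=\frac{r_0-r_3u^2}{Q(u)}.
$$

Thus $\ell=D/R$ again satisfies (6.9).

Both $\ell(x,\cdot)$ and $b$ are $\nu$-integrable. By (6.9), the positive constant $K=r_0\int Q(v)^{-1}d\nu$ is therefore finite. Integrating (6.9) and using (6.4), we find

$$
\frac1{\tau+u(x)}=\frac{K}{Q(u(x))},\qquad x\in U.
$$

Since $u$ takes infinitely many values on $U$, the polynomial identity $Q(s)=K(\tau+s)$ follows. In particular, $r_3=0$ and $Q(v)=K\beta$. Equation (6.9) now reads

$$
\ell\beta=\frac{r_0}{K\,Q(u(x))},\qquad x\in U,
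$$

which proves (6.2). $\square$

### 6.2 Proof of Theorem 3.1

Only necessity remains. If $X$ is stably additive, Lemma 6.1 shows that all contrasts vanish and that every $c^i(x\mid\cdot)$ is additive. We derive (2.1) from this additivity alone.

Let $N_{ij}$ be the open set of $x\in\Omega_i$ at which $c^i(x\mid\cdot)$ depends on coordinate $j$. For fixed $i$, these sets are disjoint by Lemma 6.2. Integrate the identity $\pi=c^i\pi_{-i}$ over the coordinates on which $c^i(x\mid\cdot)$ does not depend. This gives

$$
c^i(x\mid x_{-i})=
\begin{cases}
\pi_{\{i,j\}}(x,x_j),&x\in N_{ij},\\
1,&x\notin\bigcup_jN_{ij}.
\end{cases}
$$

Hence

$$
c^i=1+\sum_{j\ne i}g^{ij},\qquad g^{ij}(x,y)=\{\pi_{\{i,j\}}(x,y)-1\}\,\mathbf 1_{N_{ij}}(x).\tag{6.10}
$$

The kernels $g^{ij}$ exceed $-1$ and satisfy (2.2) and (2.3).

We next show that they are symmetric. Let $x\in N_{ij}$ and $y\notin N_{ji}$, and write $w=x_{-(i,j)}$. In the identity

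$$
\pi(x',y,w)=c^j(y\mid x',w)\,\pi_{-j}(x',w),
$$

the first factor on the right does not depend on $x'$. Normalizing in $x'$ gives

$$
\pi_{\{i,j\}}(x,y)=c^i(x\mid y,w)=\frac{\pi_{-j}(x,w)}{\pi_{-(i,j)}(w)} .
$$

Multiplying by $\pi_{-(i,j)}(w)$ and integrating over $w$, we obtain $\pi_{\{i,j\}}(x,y)=1$. Therefore

$$
g^{ij}=(\pi_{\{i,j\}}-1)\,\mathbf 1_{N_{ij}\times N_{ji}},
$$

and $g^{ij}(x,y)=g^{ji}(y,x)$.

Let $\tilde\pi=\prod_{i<j}(1+g^{ij})$. The integration argument for Proposition 2.1(a) does not use continuity. It shows that $\tilde\pi$ is a probability density with bivariate marginals $1+g^{ij}$.

It remains to use the fact that full conditionals determine a positive density (Brook, 1964). By (6.1) and (6.10), the factors of $\tilde\pi$ that involve $x_i$ multiply to $c^i$. Hence $\pi/\tilde\pi$ does not depend on $x_i$. This holds for every $i$, so $\pi=\tilde\pi$. Finally, $g^{ij}=\pi_{\{i,j\}}-1$ is continuous, and $X$ is a dimer field. Uniqueness follows from Proposition 2.1(a). $\square$

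### 6.3 Proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.2.** The first assertion follows from Theorem 3.1. If $X$ is not a dimer field, then Lemma 6.1 and Section 6.2 show that some vertex $i$ has a contrast $\sigma\ne0$. By Lemma 6.1, the set $\mathcal G_i$ lies in the zero set of the continuous function

$$
J(\mu,\phi)=\int\Psi(\mu+\langle x,\phi\rangle)\,\sigma(dx).
$$

We use a Fourier argument of the type familiar from approximation by sigmoidal functions (Cybenko, 1989). The characteristic functional

$$
\hat\sigma(\phi)=\int e^{\mathrm i\langle x,\phi\rangle}\sigma(dx)
$$

is continuous and not identically zero. By the moment condition it is real analytic along every line, and jointly so in finite dimensions. Its zero set $Z$ is therefore closed and nowhere dense, and is Lebesgue null in finite dimensions.

For $\phi\notin Z$, Fubini's theorem gives

$$
\int_{\mathbb R}e^{-\mathrm i\mu}\,\partial_\mu J(\mu,\phi)\,d\mu=2e^{-1/2}\hat\sigma(\phi)\ne0 .
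$$

The function $\Psi$ is entire and bounded on every horizontal strip, so $J(\cdot,\phi)$ is a nonconstant entire function. Its zeros are isolated. It follows that the closed set $\{J=0\}$ has empty interior. In finite dimensions it is null by Fubini's theorem. $\square$

**Proof of Theorem 3.3.** Assume (a). By conditional independence, the regression of $\Psi(\xi^i_q)$ on all other $pm-1$ scores equals its regression on $\xi^{-i}$. By (1.2), it is additive in the individual scores.

Let $\sigma$ be a contrast of the vertex $(i,q)$. Apply Lemma 6.1 with $\Psi(x)=\tanh\{n(x-t)\}$ and let $n\to\infty$. This gives $\int\operatorname{sign}(x-t)\,\sigma(dx)=0$ for all $t$. Since $\sigma$ has total mass zero, $\sigma=0$. Lemma 6.1 and Section 6.2 now show that the scores form a dimer field. Proposition 2.1(c), with the scores of the other curves as conditioning set, gives $h^{ii}_{qr}\equiv0$.

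Conversely, under (b) the conditional density of $\xi^i$ given $\xi^{-i}$ is

$$
\prod_{q=1}^m\Big\{1+\sum_{j\ne i}\sum_{r=1}^m h^{ij}_{qr}(\xi^i_q,\xi^j_r)\Big\},
$$

which implies (a).

Independence within curves, the formula for the components and the statement on truncation follow from Proposition 2.1(a) and (b). If all $h^{ij}_{qr}$ vanish, then no factor of (2.1) involves both curves, so $\xi^i\perp\!\!\!\perp\xi^j\mid\xi^{-(i,j)}$. The converse follows from Proposition 2.1(c). $\square$

### 6.4 Proofs of the results in Section 4

**Proof of Corollary 4.1.** If each vertex has at most one neighbour, then each full conditional depends on at most one coordinate, and $X$ is stably additive.

Conversely, let $X$ be a dimer field with $h^{ik}\not\equiv0$, and let $j\ne i,k$. In the interior of the state space, the cross-ratio of the Lebesgue density in coordinates $i$ and $j$ equals

$$
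\frac{\{1+h^{ij}(x,y)\}\{1+h^{ij}(x',y')\}}{\{1+h^{ij}(x,y')\}\{1+h^{ij}(x',y)\}} .
$$

It is analytic in $(x,x')$, and it equals one when both points lie in the nonempty open set $A_{ik}$. Hence it equals one identically. Keeping $x'\in A_{ik}$, we see that $h^{ij}(x,y)$ does not depend on $y$. By continuity and (2.2), $h^{ij}\equiv0$.

Applied to the $pm$ scores, this shows that each score interacts with at most one other score. The second statement follows. $\square$

**Proof of Theorem 4.1.** (a) By Theorem 3.1, $X$ is a dimer field. Put $a_{ij}=P_i(A_{ij})$, so that $\sum_{j\neq i}a_{ij}\le1$. Let

$$
\varepsilon=\min_{i\ne j}\ \inf\,(1+h^{ij})\in[0,1].
$$

This number is positive if the state spaces are compact.

Fix an edge $(i,j)$. The kernel $h^{ij}$ vanishes outside $A_{ij}\times A_{ji}$. On this set, $\kappa=1-\varepsilon+h^{ij}$ is nonnegative and satisfies

$$
\int_{A_{ji}}\kappa\,dP_j=(1-\varepsilon)a_{ji},\qquad \int_{A_{ij}}\kappa\,dP_i=(1-\varepsilon)a_{ij}.
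$$

Let $\varphi(X^i)$ and $\psi(X^j)$ have unit variance. Subtract their averages over $A_{ij}$ and $A_{ji}$, respectively, to obtain $\tilde\varphi$ and $\tilde\psi$. Then $\int_{A_{ij}}\tilde\varphi^2dP_i\le1$ and $\int_{A_{ji}}\tilde\psi^2dP_j\le1$. By (2.2) and the Cauchy–Schwarz inequality,

$$
\operatorname{cov}\{\varphi(X^i),\psi(X^j)\}
=\iint_{A_{ij}\times A_{ji}}\kappa\,\tilde\varphi\,\tilde\psi\,dP_i\,dP_j
\le(1-\varepsilon)\sqrt{a_{ij}a_{ji}} .
$$

Thus $\varrho_{ij}\le(1-\varepsilon)\sqrt{a_{ij}a_{ji}}$, and this bound is trivial for non-edges. For every unit vector $t\in\mathbb R^p$,

$$
\sum_{i\ne j}\varrho_{ij}t_it_j\le\frac{1-\varepsilon}2\sum_{i\ne j}(a_{ij}t_i^2+a_{ji}t_j^2)\le1-\varepsilon .
$$

(b) Choose $\theta$ with $\lambda_{\max}(\varrho)<\theta<1$, and let $t=\sum_{n\ge0}(\varrho/\theta)^n\mathbf 1$. The series converges because $\lambda_{\max}(\varrho)$ is the spectral radius of the nonnegative matrix $\varrho$. The entries of $t$ are positive, and $\varrho t=\theta(t-\mathbf 1)$. Therefore the numbers

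$$
a_{ij}=\frac{\varrho_{ij}t_j}{\theta t_i}
$$

satisfy $\sum_ja_{ij}<1$ and $\sqrt{a_{ij}a_{ji}}=\varrho_{ij}/\theta$.

Let each $P_i$ be uniform on $[-1,1]$. For each $i$, choose disjoint intervals $I_{ij}$ with $P_i(I_{ij})=a_{ij}$. Take a smooth function $\chi$ with compact support in $(0,1)$ such that

$$
|\chi|\le1,\qquad \int_0^1\chi=0,\qquad s^2:=\int_0^1\chi^2>\theta .
$$

Let $\chi_{ij}$ be $\chi$ transported affinely to $I_{ij}$ and extended by zero, with $\chi_{ij}=0$ if $a_{ij}=0$. The kernels

$$
h^{ij}(x,y)=\theta s^{-2}\chi_{ij}(x)\chi_{ji}(y)
$$

are smooth and satisfy Definition 2.2, so they define a stably additive law.

The maximal correlation of $X^i$ and $X^j$ is the operator norm of the rank-one kernel $h^{ij}$, namely

$$
\theta s^{-2}\,(s^2a_{ij})^{1/2}(s^2a_{ji})^{1/2}=\varrho_{ij}.
$$

The statement about the edges follows from Proposition 2.1(c). $\square$
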